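# Instance-optimal private optimization without constraint violations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex programs with linear constraints $Ax\le b$ that depend on private data and must never be violated. A private solver pays for this requirement with a margin: it competes only with a program whose constraints have been tightened. Earlier bounds on the margin are worst-case bounds, polynomial in the number of constraints or in the width of the program. We determine the optimal margin, up to polylogarithmic factors, for every constraint matrix and every public convex domain. It is governed by the cubes that fit inside coordinate projections of the set of constraint values. We also give one solver that attains this margin without knowing the geometry. The solver is instance optimal: at every right-hand side, it nearly matches any margin that can be guaranteed for all linear objectives in a small neighborhood of that right-hand side. With $m$ constraints, it makes $O(\log m)$ calls to a non-private solver.

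## 1 Introduction

The capacities and demands in an optimization problem are often computed from records about people, and publishing a solution can reveal those records. When the capacities are physical limits, the published solution must also respect them exactly.

For example, suppose a utility schedules industrial loads on a network with $m$ lines. The spare capacity of each line depends on the private consumption of households, and one household may affect every line. The utility can protect the households by lowering each capacity by a random amount before it optimizes. If the lowered capacities are themselves to be private, the reserve on each line must grow like $\sqrt m$. However, the utility publishes only a schedule. Many lines may be nearly redundant, or impossible to saturate together, in which case a much smaller reserve might do.

Muñoz, Syed, Vassilvitskii and Vitercik [16] introduced this problem under *differential privacy* (DP) [10]. They perturb the right-hand side downward and solve the resulting program. When one record can change every constraint, their margin is linear in $m$. Optimal bounded noise [7, 8] improves this to $\sqrt m$, the best possible rate for releasing the right-hand side [20]. A later version of their paper [17] treats $\ell_1$ sensitivity and proves a lower bound for diagonal matrices. Benvenuti et al. [4] perturb the other coefficients as well. Hsu et al. [14] use multiplicative weights, with violations that are polylogarithmic in $m$ but polynomial in the width. In a different model, each person owns a constraint and some constraints must be dropped [12, 15].

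For linear queries, the optimal error is known up to polylogarithmic factors for every query matrix [13, 18]. We ask the corresponding question for hard constraints: *how much must a given system of constraints be tightened, and can one solver achieve that on every system?*

**Our contributions.** We consider programs of the form

$$\mathrm{OPT}(b)=\max\{f(x): x\in X,\ Ax\le b\},\tag{1}$$

where the concave function $f$, the convex set $X$ and the matrix $A$ are public, and $b=b(D)$ depends on a database. A solver has *margin* $s$ if it never violates a constraint and, with probability at least $0.9$, attains the value $\mathrm{OPT}(b-s\mathbf 1)$. Suppose for now, as in [16], that one record changes each entry of $b$ by at most $\Delta$, and write $\lambda=\ln(1/\delta)$. Both of the following results hold up to a factor $K=O(\log^2(m\lambda))$.

1. *A characterization* (Theorem 4.5). Let $d(r)$ be the largest number of constraints whose values, as $x$ ranges over $X$, fill a cube of side $r$. The best margin that can be guaranteed for all right-hand sides and objectives is the least $r\ge\lambda\Delta/\epsilon$ such that
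$$r\ \ge\ \frac{\Delta}{\epsilon}\sqrt{\lambda\, d(r)}.$$

2. *An instance-optimal solver* (Theorem 4.4). Fix any $b$ and any $s\ge\lambda\Delta/\epsilon$. Suppose each linear objective has a private solver with margin $s$ on the right-hand sides within distance $Ks$ of $b$. These solvers may be inefficient and designed with $b$ in mind. Then our solver has margin $Ks$ at $b$, for every concave objective.

We prove both results for more general sensitivity patterns. We also show that the second is false if the competing solvers need to handle only one fixed objective.

Our solver perturbs and solves, as in [16], but its noise can be far too small to make the perturbed right-hand side private. The analysis has three steps. With Gumbel noise, the solution loses privacy only through the constraints that bind. Many constraints can bind only if many constraints fill a cube near $b$, whatever the objective; this is the main step. Finally, such a cube forces a large margin on every private solver.

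Several ingredients have precedents. One-shot noise gives private top-$k$ selection [9] and private spanning trees [19]. Our change of measure is in the spirit of stopping sets for Poisson processes [21] and support constraints in scenario optimization [6]. The quantity $d(r)$ is a fat-shattering dimension, and our covering lemma adapts counting arguments from [1, 2]. The lower bound is a tracing argument [5, 11, 20]. We choose the noise scale with the random pass probability of Cohen et al. [7]. Asi and Duchi [3] study local benchmarks for private estimation.

## 2 Differential privacy definition

Sensitivity is described by a finite set $\mathcal W\subset\mathbb R^m_{\ge0}$, with one vector for each type of record. Vectors $b,b'$ are *neighboring* if $|b-b'|\le w$ entrywise for some $w\in\mathcal W$. The *uniform case* $\mathcal W=\{\Delta\mathbf 1\}$ is the model of [16]. In general, for $S\subseteq[m]$ we write

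$$\Delta=\max_{w\in\mathcal W}\|w\|_\infty>0,\qquad \Delta(S)=\max_{w\in\mathcal W}\Big(\sum_{i\in S}w_i^2\Big)^{1/2}.$$

An algorithm $\mathcal M$, defined on a box of inputs, is $(\epsilon,\delta)$-*DP* if $\Pr[\mathcal M(b)\in V]\le e^\epsilon\Pr[\mathcal M(b')\in V]+\delta$ for all neighboring inputs and measurable $V$. Our upper and lower bounds both refer to this neighboring relation.

Throughout, $0<\epsilon\le1$ and $0<\delta\le(\epsilon/(100\ln 3m))^2$, so $\lambda=\ln(1/\delta)>9$. Let $g=\lfloor\lambda/(2\epsilon)\rfloor\ge\lambda/(3\epsilon)$. Applying the definition $g$ times along a segment gives

$$\Pr[\mathcal M(b)\in V]\le\delta^{-1/2}\Pr[\mathcal M(b')\in V]+0.01\quad\text{if }|b-b'|\le gw\text{ for some }w\in\mathcal W.\tag{2}$$

The nonempty convex set $X\subseteq\mathbb R^n$ is compact or polyhedral, and $a_i^\top$ is the $i$th row of $A$. An *objective* is a continuous concave function for which the maximum in (1) is attained whenever the program is feasible. Infeasible programs have value $-\infty$. We abbreviate $b-s\mathbf 1$ to $b-s$. Balls are taken in the $\ell_\infty$ norm, and cubes are axis-parallel.

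A *solver* returns, with probability 1, either a point $x\in X$ with $Ax\le b$ or the symbol $\bot$. If some public point is always feasible, as [16] assumes, it can be returned in place of $\bot$. A solver has *margin $s$ at $b$* if either $\mathrm{OPT}(b-s)=-\infty$, or with probability at least $0.9$ it returns a point with $f(x)\ge\mathrm{OPT}(b-s)$.

Margin $s$ is *attainable* on a box if, for each linear objective, some $(\epsilon,\delta)$-DP solver defined on that box has margin $s$ at all of its points.

## 3 A single perturbed program

We first analyze one perturbed solve at a fixed noise scale. For a feasible right-hand side $z$, let $x(z)$ be the optimal solution of least Euclidean norm. We assume a non-private solver that computes $x(z)$ exactly. Let $B(z)=\{i:a_i^\top x(z)=z_i\}$ be the set of *binding* constraints.

We use the parameters

$$J=\lceil\log_4m\rceil,\quad N=100(J+1),\quad \epsilon_0=\frac\epsilon3,\quad\lambda_0=\ln\frac{3N^2}{\delta},\quad M=\lambda_0+\ln m,\quad \ell=\ln(100\,mNM|\mathcal W|).$$

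Our assumption on $\delta$ gives $N^2\le4/\delta$. Hence $\lambda\le\lambda_0\le3\lambda$ and $\ell=O(\log(m|\mathcal W|\lambda))$.

A *trial at scale* $\sigma\ge8\lambda_0\Delta/\epsilon_0$ draws independent standard exponential variables $E_1,\dots,E_m$ and sets

$$Z_i=b_i-\xi_i,\qquad \xi_i=\sigma\ln(M/E_i).$$

Thus $\xi_i$ has a Gumbel distribution. The trial *succeeds*, and returns $x(Z)$, if $Z\le b$, the program with right-hand side $Z$ is feasible, and

$$\Delta(B(Z))\le\frac{\epsilon_0\sigma}{\sqrt{8\lambda_0}}.\tag{3}$$

Any point it returns satisfies the true constraints. The full proofs of the next three statements are in Appendix A.

**Fact 3.1.** *Let $z$ be feasible and $B=B(z)$. Then $x(z)$ is determined by $(B,z_B)$. A vector $z'$ with $z'_B=z_B$ is feasible with $B(z')=B$ if and only if $z'_i>a_i^\top x(z)$ for all $i\notin B$.*

**Theorem 3.2.** *Let $P_b(V)$ be the probability that a trial on input $b$ succeeds and returns a point of $V$. For neighboring $b,b'$, we have $P_b(V)\le e^{\epsilon_0}P_{b'}(V)+\delta/N^2$.*

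*Proof sketch.* The variables $e^{Z_i/\sigma}$ are exponential, with rates determined by $b$. By Fact 3.1, a non-binding constraint contributes only a survival probability to the density of $(B,Z_B)$. The logarithm of this probability is linear in the rate. A change of rates therefore absorbs it exactly when we compute a moment of the likelihood ratio. The remaining factors come from binding constraints, and (3) controls them. □

Condition (3) is useful only if it tends to hold. The following definition captures the obstruction.

**Definition 3.3.** Let $Y\subseteq X$ be convex. A set $S\subseteq[m]$ is *$(r,R)$-free for $(Y,b)$* if the set of slack vectors

$$\{(b-Ax)_S: x\in Y,\ Ax\le b\}$$

contains a cube of side $r$ that lies in $[0,R]^S$. The empty set is always free.

In words, the constraints in $S$ can be nearly tight together, while their slacks vary independently over intervals of length $r$.

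**Theorem 3.4.** *Let $G\subseteq[m]$ and let $Y\subseteq X$ be convex. Let $d$ be the largest size of a subset of $G$ that is $(\sigma/3,\sigma\ell)$-free for $(Y,b)$. For every objective,*

$$\Pr\Big[\,0\le\xi\le\sigma\ell,\quad x(Z)\text{ exists and lies in }Y,\quad |B(Z)\cap G|\ge3\ell^2(d+1)\Big]\le e^{-\ell}.$$

*Proof sketch.* We cover the slack vectors, capped at $\sigma\ell$, by $2^{3\ell^2d}$ boxes of side $2\sigma/3$. If the solution lies in a given box and $k$ constraints bind, then no noise value lies above its interval and $k$ of them lie inside their intervals. For Gumbel noise this has probability at most $2^{-k}$, wherever the box is and however large $m$ is. □

## 4 Optimal margins for general programs

Our solver tries the noise scales from smallest to largest.

1. Draw $p$ uniformly from $[0,1]$.
2. For $j=0,\dots,J$, repeat the following 100 times. With probability $p$, run a fresh trial at scale $\sigma_j=2^j\cdot8\lambda_0\Delta/\epsilon_0$. If it succeeds, return its point and stop.
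3. If no trial has succeeded, return $\bot$.

It solves at most $N=O(\log m)$ programs, each differing from (1) only in its right-hand side. Proofs omitted from this section are in Appendix B.

**Theorem 4.1.** *The solver is $(\epsilon,\delta)$-DP and never violates a constraint.*

To state its quality guarantee, we group the constraints by sensitivity. For $w\in\mathcal W$ and $0\le h\le J$, let $G_{w,h}=\{i:2^{-h-1}\Delta<w_i\le2^{-h}\Delta\}$. Let $H$ be the largest number of nonempty groups belonging to one $w$, and set

$$L=150\,\ell^2\sqrt H.$$

We always have $H\le J+1$, and $H=1$ in the uniform case.

**Theorem 4.2.** *Fix $b$, an objective $f$ and $r\ge\lambda\Delta/\epsilon$. Let $Y=\{x\in X:f(x)\ge\mathrm{OPT}(b-Lr)\}$. Suppose $\Delta(S)\le\epsilon r/\sqrt\lambda$ for every $S$ that is $(r,Lr)$-free for $(Y,b)$. Then the solver has margin $Lr$ at $b$.*

Free sets limit every other solver in the same way. Let $C_0=1.5\cdot10^5$; we have not optimized constants.

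**Theorem 4.3.** *Suppose a margin $s\ge\lambda\Delta/(3\epsilon)$ is attainable on the ball of radius $R$ around $b$. Then $\Delta(S)\le C_0\,\epsilon s/\sqrt\lambda$ for every $S$ that is $(22s,R)$-free for $(X,b)$.*

*Proof sketch.* Let the right-hand sides of the constraints in $S$ range over the cube, and choose an objective that rewards saturating them. A feasible solution with margin $s$ then estimates these right-hand sides with average error at most $s$. A tracing argument bounds how accurate such a private estimate can be. □

These two theorems give our main result.

**Theorem 4.4 (Instance optimality).** *Let $K=C_0L$. Fix any $b$ and any $s\ge\lambda\Delta/\epsilon$. If margin $s$ is attainable on the ball of radius $Ks$ around $b$, then the solver has margin $Ks$ at $b$ for every objective.*

*Proof.* Let $r=C_0s$. A set that is $(r,Lr)$-free for $(Y,b)$ is also $(22s,Ks)$-free for $(X,b)$. By Theorem 4.3 it satisfies $\Delta(S)\le\epsilon r/\sqrt\lambda$. Theorem 4.2 now gives margin $Lr=Ks$. □

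We also obtain the best margin that holds for all right-hand sides. Let $A_S$ consist of the rows of $A$ indexed by $S$, and define

$$r^*=\inf\Big\{r\ge\frac{\lambda\Delta}{\epsilon}\ :\ \Delta(S)\le\frac{\epsilon r}{\sqrt\lambda}\text{ whenever }A_SX\text{ contains a cube of side }r\Big\}.$$

**Theorem 4.5 (Characterization).** *For every $r>r^*$, the solver has margin $Lr$ at every $b$ and for every objective. Conversely, every margin attainable on $\mathbb R^m$ is at least $\max\{r^*/C_0,\ \lambda\Delta/(3\epsilon)\}$.*

Attainability ranges over all linear objectives, so one may ask what happens for a single objective. For interval constraints, the characterization is unchanged. In general, Theorem 4.4 has no single-objective analogue with a polylogarithmic factor.

**Proposition 4.6.**

*(a) Suppose the rows come in pairs $i,i'$ with $a_{i'}=-a_i$ and $w_{i'}=w_i$ for all $w\in\mathcal W$. For any one objective, an $(\epsilon,\delta)$-DP solver with margin $s$ on all of $\mathbb R^m$ has $s\ge r^*/(2C_0)$.*

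*(b) In the uniform case, let $m\ge2$, $K\ge1$ and $s=4\lambda\Delta/\epsilon$. There is a linear program with a fixed objective such that every ball of radius $Ks$ has an $(\epsilon,\delta)$-DP solver with margin $s$, but an $(\epsilon,\delta)$-DP solver with margin $Ks$ on all of $\mathbb R^m$ exists only if $K=\Omega((m/\lambda)^{1/4})$.*

## 5 Examples

We now evaluate the bounds in the uniform case. Write $r_0=\lambda\Delta/\epsilon$ and $\mu=\Delta\sqrt\lambda/\epsilon$. The condition on $S$ becomes $|S|\le(r/\mu)^2$. For comparison, releasing the whole right-hand side gives margin $O(r_0+\mu\sqrt m)$ [7]. The same solver achieves each bound below, up to the factor $O(L)$.

**Low rank.** Rows whose values fill a cube are linearly independent. Hence $r^*\le\max\{r_0,\mu\sqrt{\operatorname{rank}A}\}$, with equality when $X=\mathbb R^n$. No width or condition number enters.

**Bounded width.** Let $X$ be the probability simplex and $|A_{ij}|\le1$. Suppose $A_SX$ contains a $d$-dimensional cube of side $r$. For a uniformly random sign vector $v$,
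$$dr/2\le\mathbb E\max_{x\in X}v^\top A_Sx\le\sqrt{2d\ln n}.$$
Hence $r^*\le\max\{r_0,(8\ln n)^{1/4}\mu^{1/2}\}$. This recovers the multiplicative weights rate [14] up to logarithmic factors, with no violations.

**Packing.** Suppose $\|x\|_1\le V$ on $X$, and each column of $A$ has $\ell_1$ norm at most $\kappa$. In the utility example, $V$ is the total load and each load uses at most $\kappa$ lines. A $d$-dimensional cube of side $r$ has a point of $\ell_1$ norm at least $dr/2$, so $d\le2\kappa V/r$. Therefore
$$r^*\le\max\{r_0,(2\kappa V\mu^2)^{1/3}\}.$$
The margin grows as the cube root of the total load, whereas the width-based bound grows as its square root. The cube root is necessary for $A=I$ and $X=\{x\ge0:\|x\|_1\le V\}$ when $V\ge\mu$ and $m$ is large, because any $\lfloor V/r\rfloor$ coordinates then fill a cube of side $r$.

**Easy instances of hard programs.** Let $r=\max\{r_0,\mu\sqrt k\}$. Suppose each feasible point of value at least $\mathrm{OPT}(b-Lr)$ has at most $k$ constraints with slack at most $Lr$. These constraints may differ from point to point. Theorem 4.2 gives margin $Lr$ at $b$, however large $r^*$ is.

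## 6 Conclusion

We determined, up to polylogarithmic factors, how far any system of linear constraints must be tightened for private optimization without violations. Perturbing the right-hand side and solving attains this margin, both globally and near each instance. Three questions remain open here: the optimal global loss for a single fixed objective, the gain available from known correlations between the signs of changes in $b$, and instance optimality when $A$ is private too.

## A Omitted proofs from Section 3 about a single perturbed program

*Proof of Fact 3.1.* Call one point *better* than another if it has a larger objective value, or the same value and a smaller norm. Let $x=x(z)$. We claim that $x$ is better than every other $x'\in X$ with $A_Bx'\le z_B$.

Suppose this fails for $x'$. The constraints outside $B$ are slack at $x$, so $x_\tau=(1-\tau)x+\tau x'$ is feasible for $z$ when $\tau>0$ is small. If $f(x')>f(x)$, then $f(x_\tau)>f(x)$. Otherwise $f(x')=f(x)$ and $\|x'\|_2\le\|x\|_2$, so $f(x_\tau)\ge f(x)$ and $\|x_\tau\|_2<\|x\|_2$. Both cases contradict the choice of $x$. Thus $(B,z_B)$ determines $x$.

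Now let $z'_B=z_B$. If $z'_i>a_i^\top x$ outside $B$, then $x$ is feasible for $z'$. The claim gives $x(z')=x$, and hence $B(z')=B$. Conversely, if $B(z')=B$, then $x(z')=x$ and the constraints outside $B$ hold strictly. □

*Proof of Theorem 3.2.* We first ignore the requirement $Z\le b$. The variables $U_i=e^{Z_i/\sigma}$ are independent exponentials with rates $\rho_i=Me^{-b_i/\sigma}$. When $Z$ is feasible, call $(B,U_B)$ with $B=B(Z)$ its *certificate*. The set of possible certificates does not depend on the rates, and each certificate determines a solution $x$. By Fact 3.1, integrating over the coordinates outside $B$ gives the certificate density

$$q_\rho(B,U_B)=\Big(\prod_{i\in B}\rho_i\Big)\exp\Big(-\sum_{i=1}^m\rho_i\,e^{a_i^\top x/\sigma}\Big).$$

This holds for any vector of positive rates. The total mass of $q_\rho$, summed over $B$ and integrated over $U_B$, is the probability of feasibility and so is at most 1.

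The rates for $b'$ are $\rho'_i=\rho_ie^{\eta_i}$, where $\eta_i=(b_i-b'_i)/\sigma$. Let $t=2\lambda_0/\epsilon_0\ge1$. The lower bound on $\sigma$ gives $t|\eta_i|\le1/4$. Put $\alpha_i=t(e^{\eta_i}-1)$. Then

$$|\alpha_i|\le1.2\,t|\eta_i|\le0.3,\qquad \alpha_i-t\eta_i\le0.55\,t\eta_i^2.$$

In particular, the rates $\rho''_i=(1+t)\rho_i-t\rho'_i=\rho_i(1-\alpha_i)$ are positive. The formula for the density gives the identity

$$q_\rho^{1+t}\,q_{\rho'}^{-t}=q_{\rho''}\prod_{i\in B}\frac{e^{-t\eta_i}}{1-\alpha_i}.$$

Since $-\ln(1-\alpha)\le\alpha+\alpha^2$ for $|\alpha|\le1/2$, the $i$th factor is at most $\exp(2t^2\eta_i^2)$. On certificates satisfying (3), the product is therefore at most

$$\exp\big(2t^2\Delta(B)^2/\sigma^2\big)\le e^{\lambda_0}.$$

It follows that $q_\rho^{1+t}q_{\rho'}^{-t}$ integrates to at most $e^{\lambda_0}$ over these certificates. By Markov's inequality, those among them with $q_\rho>e^{\epsilon_0}q_{\rho'}$ have $q_\rho$-mass at most $e^{\lambda_0-t\epsilon_0}=e^{-\lambda_0}$. Writing $P^\circ$ for the trial without the requirement $Z\le b$, we conclude that

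$$P^\circ_b(V)\le e^{\epsilon_0}P^\circ_{b'}(V)+e^{-\lambda_0}.$$

On either input, the omitted requirement fails only if some $E_i>M$. This has probability at most $me^{-M}=e^{-\lambda_0}$. Hence

$$P_b(V)\le e^{\epsilon_0}P_{b'}(V)+(1+e^{\epsilon_0})e^{-\lambda_0},$$

and the last term is at most $3e^{-\lambda_0}=\delta/N^2$. □

Theorem 3.4 needs a covering lemma, which we prove by the method of [1, 2]. Let $\mathcal F\subset\mathbb Z^G$ be finite, where $G\subseteq[m]$. Say that $\mathcal F$ *shatters* a pair $(S,\theta)$, with $S\subseteq G$ and $\theta\in\mathbb Z^S$, if for every $T\subseteq S$ some $\psi\in\mathcal F$ has $\psi_i\ge\theta_i+1$ on $T$ and $\psi_i\le\theta_i-1$ on $S\setminus T$. Let $W(\mathcal F)$ be the number of shattered pairs. The empty pair is shattered exactly when $\mathcal F\neq\emptyset$. A *bracket* is a set of the form $\prod_{i\in G}\{h_i-1,h_i\}$.

**Lemma A.1.** *A nonempty $\mathcal F$ is covered by at most $(2m+1)^{\log_2W(\mathcal F)}$ brackets.*

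*Proof.* Write $\mathcal F[\cdot]$ for the subfamily that satisfies a condition. For every $i\in G$ and integer $u$,

$$W(\mathcal F[\psi_i\ge u+1])+W(\mathcal F[\psi_i\le u-1])\le W(\mathcal F).\tag{4}$$

Indeed, $\mathcal F$ shatters every pair that either subfamily shatters. A pair shattered by both cannot involve $i$, since that would require $\theta_i\ge u+2$ and $\theta_i\le u-2$. Adding $i$ to such a pair, with $\theta_i=u$, gives a pair shattered by $\mathcal F$ and by neither subfamily. This map is injective, which proves (4).

Let $W=W(\mathcal F)$, and let $h_i$ be the largest integer with $W(\mathcal F[\psi_i\ge h_i])>W/2$. By this choice and by (4), each of $\mathcal F[\psi_i\ge h_i+1]$ and $\mathcal F[\psi_i\le h_i-2]$ shatters at most $W/2$ pairs. Every member of $\mathcal F$ lies in the bracket defined by $h$ or in one of these at most $2m$ subfamilies.

If $W=1$, the subfamilies are empty. Otherwise, induction on $W$ gives at most $1+2m(2m+1)^{\log_2W-1}\le(2m+1)^{\log_2W}$ brackets. □

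*Proof of Theorem 3.4.* Consider the slack vectors $y=b-Ax$ with $x\in Y$ and $Ax\le b$. We may assume that there is at least one. Round each of them to

$$\psi_i(y)=\big\lfloor3\min\{y_i,\sigma\ell\}/\sigma\big\rfloor,\qquad i\in G,$$

and let $\mathcal F$ be the resulting family.

*Shattered sets are free.* Suppose $\mathcal F$ shatters $(S,\theta)$. Then $1\le\theta_i\le3\ell-1$, so the cube $Q=\prod_{i\in S}[\theta_i\sigma/3,(\theta_i+1)\sigma/3]$ lies in $[0,\sigma\ell]^S$. For each $T\subseteq S$, there is a slack vector $y^T$ that is at least the upper endpoint on $T$ and at most the lower endpoint on $S\setminus T$.

If a point $y\in Q$ lay outside the convex hull of the vectors $y^T_S$, some $c$ would satisfy $c^\top(y^T_S-y)<0$ for all $T$. This fails for $T=\{i:c_i>0\}$. The slack vectors form a convex set, so $S$ is $(\sigma/3,\sigma\ell)$-free and $|S|\le d$.

Consequently $W(\mathcal F)\le(1+3m\ell)^d$. Since $\ell\ge\ln(10^4m)$, we have $\log_2(2m+1)\log_2(1+3m\ell)\le3\ell^2$. By Lemma A.1, at most $2^{3\ell^2d}$ brackets cover $\mathcal F$. They do not depend on the noise.

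*Each bracket is unlikely.* Let $k=3\ell^2(d+1)$, and suppose the event in the theorem occurs. The slack vector $y=b-Ax(Z)$ satisfies $\xi_i\le\min\{y_i,\sigma\ell\}$ for every $i$, with equality for $i\in B(Z)$. Let $h$ define a bracket that contains $\psi(y)$, and put $u_i=(h_i+1)\sigma/3$. Then

$$\xi_i\le u_i\ \text{ for all }i\in G,\qquad\xi_i\ge u_i-2\sigma/3\ \text{ for at least }k\text{ indices }i\in G.\tag{5}$$

Fix a bracket. The distribution function of $\xi_i$ is $F(u)=\exp(-Me^{-u/\sigma})$. Since $e^{2/3}<2$, it satisfies $F(u-2\sigma/3)\ge F(u)^2$. Let $\chi_i$ equal $1$, $2$ or $0$ according as $\xi_i$ lies below, inside or above $[u_i-2\sigma/3,u_i]$. Then

$$\mathbb E\chi_i=2F(u_i)-F(u_i-2\sigma/3)\le2F(u_i)-F(u_i)^2\le1.$$

The $\chi_i$ are independent, and (5) implies $\prod_{i\in G}\chi_i\ge2^k$. So (5) has probability at most $2^{-k}$. A union bound over the brackets gives $2^{3\ell^2d-k}=2^{-3\ell^2}\le e^{-\ell}$. □

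## B Omitted proofs from Section 4 about optimal margins

### B.1 Privacy and quality of the solver

*Proof of Theorem 4.1.* A successful trial has $Ax(Z)\le Z\le b$, which gives feasibility. For privacy we use the change of variables from [7].

Fix neighboring $b,b'$ and let $\delta_0=\delta/N^2$. Number the potential trials $1,\dots,N$. Let $P_k$ and $P'_k$ be the measures from Theorem 3.2 for trial $k$ on the two inputs. Define

$$\Pi_k(p)=\prod_{k'<k}\big(1-pP_{k'}(X)\big),$$

and define $\Pi'_k$ in the same way. Theorem 3.2 gives $P_{k'}(X)\ge e^{-\epsilon_0}P'_{k'}(X)-\delta_0$. All the factors lie in $[0,1]$, so $\Pi_k(p)\le\Pi'_k(e^{-\epsilon_0}p)+(k-1)\delta_0$.

On input $b$, the probability of stopping at trial $k$ with a point of $V$ is

$$\int_0^1pP_k(V)\Pi_k(p)\,dp\ \le\ e^{\epsilon_0}\int_0^1pP'_k(V)\Pi'_k(e^{-\epsilon_0}p)\,dp+k\delta_0\ \le\ e^{3\epsilon_0}\int_0^1pP'_k(V)\Pi'_k(p)\,dp+k\delta_0.$$

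Likewise, the probability of $\bot$ is $\int_0^1\Pi_{N+1}\le e^{\epsilon_0}\int_0^1\Pi'_{N+1}+N\delta_0$. The additive terms sum to at most $N^2\delta_0=\delta$, and $3\epsilon_0=\epsilon$. □

*Proof of Theorem 4.2.* We may assume $\mathrm{OPT}(b-Lr)>-\infty$. Let $\sigma^*=75\,\ell\sqrt H\,r$, and note that $\sigma_0\le72r\le\sigma^*$. Let $j\le J$ be the largest index with $\sigma_j\le2\sigma^*$. Then $\sigma_j\ell\le Lr$, and either $j=J$ or $\sigma_j>\sigma^*$.

We first show that a trial at scale $\sigma=\sigma_j$ succeeds with probability at least $1/2$. At any scale,

$$\Pr[\text{some }\xi_i<0]\le e^{-\lambda_0}\le0.01,\qquad\Pr[\text{some }\xi_i>\sigma\ell]\le mMe^{-\ell}\le\frac1{100N}.\tag{6}$$

If $0\le\xi\le\sigma\ell$, then $b-Lr\le Z\le b$, so $Z$ is feasible and $x(Z)\in Y$. It remains to check (3). If $j=J$, the right side of (3) is $2^J\Delta\sqrt{8\lambda_0}\ge\Delta\sqrt m$, so (3) always holds.

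Suppose instead that $\sigma>\sigma^*$. Consider a nonempty group $G=G_{w,h}$, on which $\omega<w_i\le2\omega$ for $\omega=2^{-h-1}\Delta$. Every $(\sigma/3,\sigma\ell)$-free subset of $G$ is $(r,Lr)$-free. By hypothesis, the largest size $d$ of such a subset satisfies $d\omega^2\le\epsilon^2r^2/\lambda$. Also $\omega^2\le\Delta^2\le\epsilon^2r^2/\lambda$. If $0\le\xi\le\sigma\ell$ and the event in Theorem 3.4 does not occur, then

$$\sum_{i\in B(Z)\cap G}w_i^2\ \le\ 4\omega^2\cdot3\ell^2(d+1)\ \le\ 24\,\ell^2\epsilon^2r^2/\lambda.$$

There are at most $m|\mathcal W|$ nonempty groups, so these events have total probability at most $m|\mathcal W|e^{-\ell}\le0.01$. For each $w$, the indices outside all of its groups contribute at most $m4^{-J-1}\Delta^2\le\Delta^2$ to the sum of squares. Hence, with probability at least $0.97$, we have $0\le\xi\le\sigma\ell$ and

$$\Delta(B(Z))^2\le\frac{25H\ell^2\epsilon^2r^2}{\lambda}\le\frac{\epsilon^2\sigma^2}{216\lambda}\le\frac{\epsilon_0^2\sigma^2}{8\lambda_0}.$$

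This is (3).

Now draw the randomness of all $N$ potential trials in advance. The probability that no trial at scale $\sigma_j$ is both selected and successful is at most $\int_0^1(1-p/2)^{100}dp<0.02$. By (6), with probability at least $0.99$ every trial has $\xi\le\sigma\ell$ at its own scale. So with probability at least $0.97$, the solver stops at a scale of at most $\sigma_j$ and returns $x(Z)$ for some $Z\ge b-Lr$. This point has value at least $\mathrm{OPT}(b-Lr)$. □

### B.2 Lower bounds

**Lemma B.1.** *Let $w\in[0,\Delta]^d$ and $s\ge\lambda\Delta/(3\epsilon)$. Suppose an algorithm maps each point $y$ of a cube of side $22s$ to an estimate $\hat y$, and is $(\epsilon,\delta)$-DP for inputs with $|y-y'|\le w$. Suppose also that for every $y$, with probability at least $0.9$,*

$$\sum_iw_i^2|\hat y_i-y_i|\le s\|w\|_2^2.$$

*Then $\|w\|_2\le C_0\,\epsilon s/\sqrt\lambda$.*

*Proof.* Assume $w\ne0$, and translate the cube to $[-11s,11s]^d$. Let $\nu=10^4s$. Draw independent Laplace variables $\zeta_i$ of scale $\nu$ and independent uniform signs $v_i$, and put

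$$\gamma_i=\zeta_i+gw_iv_i.$$

Note that $gw_i\le1.5s$. Run the algorithm on $y$, the coordinatewise projection of $\gamma$ onto the cube. Let $\phi_i\in\{\pm1\}$ be the sign of $\hat y_i$, and define $T=\sum_iw_i\phi_iv_i$.

*Accuracy makes $T$ large.* Give index $i$ the weight $w_i^2/\|w\|_2^2$. Call it *good* if $|\gamma_i|>10s$ and $|\hat y_i-y_i|\le10s$. For a good index, $\phi_i$ is the sign of $\gamma_i$. The density of $\gamma_i$ is at most $1/(2\nu)$, so $\Pr[|\gamma_i|\le10s]\le10^{-3}$. By Markov's inequality, the indices that fail the first condition have weight at most $0.1$ with probability at least $0.99$. When the estimate is accurate, those that fail the second also have weight at most $0.1$. So with probability at least $0.89$, the good indices have weight at least $0.8$.

Condition on $\gamma$ and $\phi$. The signs $v_i$ remain independent, and Bayes' rule gives

$$\mathbb E[v_i\mid\gamma,\phi]=\operatorname{sign}(\gamma_i)\tanh\big(\min\{|\gamma_i|,gw_i\}/\nu\big).$$

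Thus $\mathbb E[\phi_iv_i\mid\gamma,\phi]$ is at least $0.99\,gw_i/\nu$ for a good index, and at least $-gw_i/\nu$ for any index. When the good indices have weight at least $0.8$, the conditional mean of $T$ is at least $g\|w\|_2^2/(2\nu)$. Hoeffding's inequality gives

$$\Pr\Big[T\ge\frac{g\|w\|_2^2}{2\nu}-3\|w\|_2\Big]\ge0.89-e^{-9/2}>0.8.\tag{7}$$

*Privacy makes $T$ small.* Define $T'$ in the same way, but run the algorithm on the projection of $\zeta$. Its output is then independent of $v$, so Hoeffding's inequality gives $\Pr[T'\ge\sqrt{2\lambda}\|w\|_2]\le\delta$. For fixed $\zeta$ and $v$, the two inputs differ by at most $gw$ entrywise. Applying (2) and averaging,

$$\Pr\big[T\ge\sqrt{2\lambda}\|w\|_2\big]\le\delta^{1/2}+0.01\le0.02.\tag{8}$$

Together, (7) and (8) force $g\|w\|_2/(2\nu)\le3+\sqrt{2\lambda}\le2.5\sqrt\lambda$. Since $g\ge\lambda/(3\epsilon)$, we get $\|w\|_2\le15\nu\epsilon/\sqrt\lambda=C_0\epsilon s/\sqrt\lambda$. □

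*Proof of Theorem 4.3.* Let $S$ be nonempty, let $Q\subseteq[0,R]^S$ be the cube that makes it free, and fix $w\in\mathcal W$. For $y\in Q$, define

$$b^y_i=b_i-y_i+s\quad(i\in S),\qquad b^y_i=b_i+s\quad(i\notin S).$$

Since $R\ge22s$, these vectors lie within distance $R$ of $b$. If $|y-y'|\le w_S$, then $b^y$ and $b^{y'}$ are neighboring.

Take the objective $f(x)=\sum_{i\in S}w_i^2a_i^\top x$. It is bounded above on each feasible region, so its maximum is attained. Freeness gives a point $x^y\in X$ with $Ax^y\le b$ and slack exactly $y$ on $S$. This point is feasible for $b^y-s$, so $\mathrm{OPT}(b^y-s)\ge\sum_{i\in S}w_i^2(b_i-y_i)$.

Run a private solver with margin $s$ on $b^y$. If it returns $x$, set $\hat y_i=b_i+s-a_i^\top x$ for $i\in S$; otherwise set $\hat y=0$. In the first case, feasibility gives $\hat y_i-y_i=b_i^y-a_i^\top x\ge0$. With probability at least $0.9$, therefore,

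$$\sum_{i\in S}w_i^2|\hat y_i-y_i|=\sum_{i\in S}w_i^2(b_i-y_i+s)-f(x)\le s\|w_S\|_2^2.$$

Lemma B.1 gives $\|w_S\|_2\le C_0\epsilon s/\sqrt\lambda$. Maximizing over $w$ completes the proof. □

*Proof of Theorem 4.5.* The condition defining $r^*$ is preserved when $r$ increases, so it holds for all $r>r^*$. If $S$ is $(r,Lr)$-free, then $A_SX$ contains a cube of side $r$. The first claim now follows from Theorem 4.2.

Suppose margin $s$ is attainable on $\mathbb R^m$. Choose $w$ and $i$ with $w_i=\Delta$, a point $x_0\in X$, and the objective $a_i^\top x$. On input $b=Ax_0+s$, the solver returns a point with $a_i^\top x\ge a_i^\top x_0$ with probability at least $0.9$. If $s<g\Delta$, this event is impossible after $b_i$ is lowered by $g\Delta$, which contradicts (2). Hence $s\ge g\Delta\ge\lambda\Delta/(3\epsilon)$. This is the one-constraint argument of [17].

Now let $r=C_0s$, so that $r\ge\lambda\Delta/\epsilon$. Suppose $A_SX$ contains a cube of side $r$. Choose preimages in $X$ of its vertices, and choose $b$ large enough that all of them are feasible. By convexity, $S$ is $(22s,R)$-free for $(X,b)$ for some $R$. Theorem 4.3 gives $\Delta(S)\le\epsilon r/\sqrt\lambda$. Therefore $r^*\le C_0s$. □

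### B.3 A single fixed objective

*Proof of Proposition 4.6.* (a) Choose $w$ and $i$ with $w_i=\Delta$, and a point $x_0\in X$. On input $b=Ax_0+s$, the solver returns a point with probability at least $0.9$. By constraint $i'$, this point has $a_i^\top x\ge a_i^\top x_0-s$. If $2s<g\Delta$, that is impossible after $b_i$ is lowered by $g\Delta$. So (2) gives $2s\ge\lambda\Delta/(3\epsilon)$.

Suppose $A_SX$ contains a cube $Q$ of side $2C_0s$. Then $S$ contains no opposite pair. For $y\in Q$ and $i\in S$, set $b_i=y_i+s$ and $b_{i'}=-y_i+s$. Choose preimages in $X$ of the vertices of $Q$, and fix the other entries of $b$ so that these preimages have slack at least $s$ there. By convexity, $b-s$ is feasible for every $y\in Q$.

With probability at least $0.9$ the solver returns a point, and any such point has $|a_i^\top x-y_i|\le s$ on $S$. Lemma B.1, applied with $2s$ in place of $s$ to each $w_S$, gives $\Delta(S)\le2C_0\epsilon s/\sqrt\lambda$. Hence $r^*\le2C_0s$.

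(b) Let $d=m-1$, $X=\mathbb R^m$ and $A=I$, with coordinates indexed by $0,\dots,d$. Take

$$f(x)=x_0+\frac1{4Kd}\sum_{i=1}^dx_i.$$

On the ball of radius $Ks$ around a point $b^\circ$, set $x_i=b^\circ_i-Ks$ for $i\ge1$. Choose $x_0$ by the one-dimensional mechanism of [16, Fact 3.1 and Theorem 3.2]. That mechanism is $(\epsilon,\delta)$-DP and always satisfies

$$0\le b_0-x_0\le\frac{2\Delta}\epsilon\ln\Big(\frac{e^\epsilon-1}{2\delta}+1\Big)\le\frac s2.$$

The resulting point is feasible throughout the ball, and it loses at most $s/2+2Ks/(4K)=s$ in objective value. Since $\mathrm{OPT}(b)-\mathrm{OPT}(b-s)\ge s$, this solver has margin $s$.

Now suppose a private solver has margin $Ks$ everywhere. With probability at least $0.9$ it loses at most $(1+\frac1{4K})Ks\le2Ks$. By feasibility, it then satisfies $\frac1d\sum_{i\ge1}|b_i-x_i|\le8K^2s$. Lemma B.1, applied with $8K^2s$ in place of $s$, gives $\Delta\sqrt d\le32\,C_0K^2\Delta\sqrt\lambda$. Hence $K=\Omega((m/\lambda)^{1/4})$. □
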